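\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bd}[1]{\mathrm{LBDeu}(#1)}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\ESS}{\alpha_{\mathrm{ess}}}
\newcommand{\Vi}{V^{\setminus i}}
\newcommand{\LI}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{On Logarithmic Pruning for\\ Bayesian Network Structure Learning with BDeu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact methods for Bayesian network structure learning usually start by listing the parent sets that score higher than all their subsets. With $n$ variables and $N$ records, such sets have $O(\log N)$ elements under the Bayesian Information Criterion (BIC). No comparable guarantee has been available for the Bayesian Dirichlet equivalent uniform (BDeu) score. We determine when one holds. Consider binary data sampled from a distribution in which every instantiation of $k$ variables has probability at most $2^{-\lambda k}$. We prove that the logarithmic rule holds for BDeu with high probability if $n\le N^{2\lambda-\varepsilon}$. The exponent is sharp: if $n\ge N^{2\lambda+\varepsilon}$, a list can have $2^{N^{\Omega(1)}}$ members, none of which an upper bound can prune. We also give a pruning rule that uses no upper bound. It is exact on every dataset and finds optimal parent sets in quasi-polynomial time on both sides of the threshold. Some assumption on the data is necessary: under the Strong Exponential Time Hypothesis, no algorithm finds a BDeu-optimal network in time $(2-\varepsilon)^nN^{O(1)}$.
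\end{abstract}

\section{Introduction}

A Bayesian network~\cite{pearl} describes a joint distribution through a directed acyclic graph (DAG) on the variables and one conditional distribution per variable. In score-based Bayesian network structure learning (BNSL), the graph is chosen to maximise a score computed from data. We study the \emph{Bayesian Dirichlet equivalent uniform} (BDeu) score~\cite{buntine,heckerman}. For a DAG $\mathcal G$ on $V=\{1,\dots,n\}$ in which node $i$ has parent set $S_i\subseteq\Vi=V\setminus\{i\}$, it takes the form
\[
\mathrm{BDeu}(\mathcal G)=\sum_{i\in V}\bd{i,S_i}.
\]
Most exact solvers work in two steps:
\begin{enumerate}
\item \textsc{Candidate Parent Set Identification}: list and score the parent sets that may be needed.
\item \textsc{Structure Optimisation}: assemble the best acyclic graph from these lists.
\end{enumerate}

For BIC, the first step is well understood. With $N$ records, no node needs more than $O(\log N)$ parents~\cite{tian,decampos}, so $n^{O(\log N)}$ scores suffice, and a polynomial-time algorithm is unlikely to exist~\cite{koivisto}. For BDeu, pruning relies on upper bounds for the scores of supersets. De Campos and Ji~\cite{decampos} gave such a bound, and Correia, Cussens and de Campos~\cite{correia} derived tighter ones with the aim of narrowing the gap to BIC. These bounds carry no guarantee on how many sets survive, and the gap is large in practice. Liao et al.~\cite[Table 1]{liao} built lists for near-optimal networks with up to 57 variables under BIC, but ran out of time under BDeu on every dataset with 27 or more.

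Our goal is to establish when BDeu can be pruned as far as BIC. We say that data have \emph{rate} $\lambda$ if the records are independent and every instantiation of any $k$ variables has probability at most $2^{-\lambda k}$. This covers samples from any Bayesian network whose conditional probabilities are bounded away from one, whatever its graph. We prove three results.
\begin{itemize}
\item[$-$] \emph{A rule of logarithmic depth.} Keeping only sets without redundant variables is enough to recover optimal parent sets exactly. On data of rate $\lambda$, this takes quasi-polynomial time with high probability (Theorems~\ref{thm:free} and~\ref{thm:depth}).
\item[$-$] \emph{A sharp threshold.} For identically distributed binary records of rate $\lambda$, the usual lists contain only sets of size $O(\log N)$ when $n\le N^{2\lambda-\varepsilon}$. They can be exponentially long when $n\ge N^{2\lambda+\varepsilon}$ (Theorems~\ref{thm:below} and~\ref{thm:above}). There, even a perfect upper bound is exponentially slower than the new rule.
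\item[$-$] \emph{A tight worst case.} Under the Strong Exponential Time Hypothesis (SETH), the base 2 in the running time of dynamic programming~\cite{silander} is optimal for BDeu on binary data (Theorem~\ref{thm:seth}).
\end{itemize}

Sections~\ref{sec:def} and~\ref{sec:prune} fix the notation and collect estimates of the score. Section~\ref{sec:free} develops the new rule. Sections~\ref{sec:below} and~\ref{sec:above} prove the two sides of the threshold, Section~\ref{sec:worst} treats the worst case, and Section~\ref{sec:conc} closes with open questions.

\section{Definitions and Notation}\label{sec:def}

When the child $i$ is fixed, we write $\bd{S}$ for $\bd{i,S}$. We use the following conventions.
\begin{itemize}
\item[$-$] Variable $v$ has $q(v)\ge2$ states, and $q(S)=\prod_{v\in S}q(v)$. The equivalent sample size $\ESS>0$ is a fixed rational number, and $\alpha_S=\ESS/q(S)$.
\item[$-$] A set $S$ partitions the $N$ records into \emph{cells}: two records share a cell if they agree on $S$. The number of cells is $u(S)$.
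\item[$-$] The value of the child in a record is its \emph{label}. A cell is \emph{pure} if its labels are all equal, and \emph{mixed} otherwise. A set is pure if all its cells are.
\item[$-$] We write $\log$ and $\lg$ for the natural and binary logarithms, and $H$ for the binary entropy in bits. \emph{With high probability} (w.h.p.) means with probability tending to one as $N\to\infty$, with $\lambda$ and $\varepsilon$ fixed.
\end{itemize}

Put $\Gamma_\alpha(x)=\prod_{l=0}^{x-1}(l+\alpha)$. For a cell $j$ with $m$ records, $m_k$ of which have label $k$, define
\[
h_j(\alpha)=-\log\Gamma_\alpha(m)+\sum_k\log\Gamma_{\alpha/q(i)}(m_k),\qquad
\ML_j=\sum_k m_k\log\frac{m_k}{m}.
\]
Then $\bd{S}=\sum_jh_j(\alpha_S)$, summed over the cells of $S$. Equivalently, $\exp\bd{S}$ is the probability of the observed labels when each cell independently draws its label distribution from a Dirichlet prior with all parameters $\alpha_S/q(i)$. We denote this law on label sequences by $\Pr_S$.

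\begin{definition}[Rate]
Data have rate $\lambda>0$ if the records are independent and, in each record, every instantiation of every $S\subseteq V$ has probability at most $2^{-\lambda|S|}$.
\end{definition}

Samples from a Bayesian network have rate $\lambda$ if the conditional probabilities of the observed variables are at most $2^{-\lambda}$. To see this, generate the variables in topological order. Hidden variables and arbitrary in-degrees are allowed. Another example is the smoothed model, in the sense of~\cite{spielman}: flipping each entry of an arbitrary binary dataset independently with probability $\delta\in(0,1/2]$ gives rate $-\lg(1-\delta)$.

\section{Pruning with Upper Bounds}\label{sec:prune}

Replacing a parent set by a subset never creates a cycle, so a set is needed only if it beats all its subsets~\cite{teyssier}.

\begin{definition}[Candidate list~\cite{correia}]
$\LI_i=\{S\subseteq\Vi:\bd{S'}<\bd{S}\text{ for all }S'\subsetneq S\}$.
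\end{definition}

Pruning with an upper bound discards the supersets of $S$ once some subset of $S$ attains the bound. However tight the bound is, the search must still visit every member of $\LI_i$. We will use two known bounds.

\begin{theorem}[\cite{decampos,correia}]\label{thm:old}
Every $T\supseteq S$ satisfies $\bd{T}\le\mathrm{ub}_f(S)=-u(S\cup\{i\})\log q(i)$. Moreover, $h_j(\alpha)\le\ML_j$ for every cell $j$ and every $\alpha>0$.
\end{theorem}

We add some elementary estimates.

\begin{lemma}\label{lem:alpha}
If cell $j$ has $m$ records and $p$ distinct labels, and $0<\alpha\le\alpha'$, then
\[
h_j(\alpha')-h_j(\alpha)\ge(p-1)\log(\alpha'/\alpha)-m\alpha'.
\]
\end{lemma}
\begin{proof}
Separating the factors with $l=0$ gives
\begin{equation}\label{eq:h}
h_j(\alpha)=(p-1)\log\alpha-p\log q(i)+\sum_k\sum_{l=1}^{m_k-1}\log\Big(l+\frac{\alpha}{q(i)}\Big)-\sum_{l=1}^{m-1}\log(l+\alpha).
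\end{equation}
The double sum is non-decreasing in $\alpha$, and each term of the last sum grows by at most $\alpha'$.
\end{proof}

\begin{lemma}\label{lem:binary}
Let all variables be binary, $N\ge2$ and $\alpha=\alpha_S$.
\begin{enumerate}
\item[(a)] If $S$ is pure, then $\bd{S}\ge-u(S)\log2-\frac12\ESS\lg(N/u(S))$.
\item[(b)] A pure cell has $h_j(\alpha)\le-\log2$. A mixed cell has
\[
h_j(\alpha)\le\ML_j+\log\Big(\alpha\sqrt{\tfrac{m}{2m_0m_1}}\Big)\le\ML_j+\log\alpha.
\]
\item[(c)] Every cell of $S$ has $h_j(\alpha)\ge\ML_j-O(|S|+\log N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:h}, a pure cell has $h_j(\alpha)=-\log2-\sum_{l=1}^{m-1}\log\frac{l+\alpha}{l+\alpha/2}$. Each summand lies between $0$ and $\frac{\alpha}{2l}\le\frac\alpha2\lg(1+\frac1l)$, so the sum lies between $0$ and $\frac\alpha2\lg m$. This gives the first claim of (b). Part (a) follows by summing over the cells, using the concavity of $\lg$ and $\alpha\,u(S)\le\ESS$.

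For a mixed cell, let $s=\alpha/2$ and let $B$ be the Beta function. The substitution $w=4\theta(1-\theta)$ gives
\[
4^sB(s,s)=2\int_0^1w^{s-1}(1-w)^{-1/2}\,dw\ge2/s.
\]
Hence the prior density at $\theta$ is at most $\alpha/(4\theta(1-\theta))$, and
\[
e^{h_j(\alpha)}\le\frac\alpha4B(m_0,m_1)=\frac{\alpha m}{4m_0m_1}\binom{m}{m_0}^{-1}.
\]
Now apply $\binom m{m_0}\ge\sqrt{m/(8m_0m_1)}\,e^{-\ML_j}$~\cite[Ch.~10, Lemma~7]{macwilliams} and $m\le2m_0m_1$.

For (c), combine $\Gamma_{\alpha/2}(m_k)\ge\min\{1,\alpha/2\}\,m_k!/m$ with $\Gamma_\alpha(m)\le m!\,(m+1)^{\lceil\ESS\rceil}$ and $m_0!\,m_1!/m!\ge e^{\ML_j}$.
\end{proof}

\section{Exploiting Redundant Parents}\label{sec:free}

Call $v\in S$ \emph{redundant} in $S$ if $u(S\setminus\{v\})=u(S)$, and call $S$ \emph{free} if it has no redundant variable. Free sets, and the following standard lemma, come from the discovery of functional dependencies in databases~\cite{tane,fun}. Let $F(C)=\{v\notin C:u(C\cup\{v\})=u(C)\}$.

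\begin{lemma}\label{lem:free}
Subsets of free sets are free. Every $S$ contains a free set with the same cells. A set $S\supseteq C$ has the same cells as $C$ if and only if $S\setminus C\subseteq F(C)$.
\end{lemma}
\begin{proof}
Variable $v$ is redundant in $S$ exactly when it is a function of $S\setminus\{v\}$ in the data, and this persists as $S$ grows. Deleting redundant variables one at a time leaves the cells unchanged and ends in a free set. Finally, $F(C)$ consists of the variables outside $C$ that are constant on every cell of $C$.
\end{proof}

We cannot just discard sets that are not free, because a redundant parent can raise the BDeu score, as Suzuki showed~\cite{suzuki}. As an example, take the records $0000$, $0000$, $1001$, $1110$, with child $4$ and $\ESS=1$. Variable $3$ is a copy of variable $2$, yet $\bd{\{1,2\}}=\log\frac9{80}<\log\frac{17}{144}=\bd{\{1,2,3\}}$. However, redundant parents affect the score only through the number $q(S)$, so we can optimise over them without enumerating them.

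\begin{theorem}[Free-set pruning]\label{thm:free}
Let $\kappa$ be the largest size of a free set in an arbitrary dataset.
\begin{enumerate}
\item[(a)] For every $U\subseteq\Vi$,
\[
\max_{S\subseteq U}\bd{S}=\max_{\substack{C\subseteq U\\ C\text{ free}}}\ \max_{z\in\{q(A):A\subseteq F(C)\cap U\}}\ \sum_{j\text{ cell of }C}h_j(\alpha_C/z).
\]
If the numbers of states are bounded by a constant, a maximiser can be found in time $(n+1)^\kappa(nN)^{O(1)}$, without knowing $\kappa$.
\item[(b)] If $|S|>d\ge\kappa$, then some $S'\subset S$ of size $d$ has the same cells as $S$ and satisfies
\[
\bd{S'}\ge\bd{S}-\ESS N2^{-d}.
\]
If in addition $2^d\ge2\ESS N$ and $S$ is not pure, then $S\notin\LI_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
The identity in (a) follows from Lemma~\ref{lem:free}. There are at most $(n+1)^\kappa$ free sets. They are closed under taking subsets, so we find them all by a breadth-first search that expands only free sets. With at most $\bar q$ states per variable, $z$ is determined by how many variables of each arity belong to $A$, which leaves at most $n^{\bar q}$ cases. Scores can be compared exactly, as their exponentials are rationals of polynomial length.

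For (b), take a free $C\subseteq S$ with the same cells as $S$, and any $S'$ of size $d$ between them. Then $2\alpha_S\le\alpha_{S'}\le\ESS2^{-d}$. If $S$ has $w$ mixed cells, Lemma~\ref{lem:alpha} gives $\bd{S'}-\bd{S}\ge w\log2-\ESS N2^{-d}$. Both claims follow.
\end{proof}

It remains to bound $\kappa$. Demetrovics et al.~\cite{demetrovics} studied the typical length of minimal keys and dependencies in random databases. We need a bound on all free sets at once, with arbitrary dependence among the variables.

\begin{theorem}[Logarithmic depth]\label{thm:depth}
Suppose that the records are independent and that, in each record, every instantiation of any $d$ variables has probability at most $1/(nN^2)$. Then $\Pr(\kappa>d)\le1/(d+1)!$.
\end{theorem}
\begin{proof}
If $\kappa>d$, there is a free set $C$ of size $k=d+1$. For each $v\in C$, some pair of records differs on $v$ and agrees on $C\setminus\{v\}$. Viewed as edges, these $k$ pairs form a forest. Indeed, along a cycle through the edge of $v$, the value of $v$ would change exactly once.

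Fix $C$ and such a forest. Root each tree and reveal its records from the root outwards. Each of the $k$ non-root records must agree with an earlier record on $d$ prescribed variables. This has probability at most $(nN^2)^{-k}$. There are at most $n^k/k!$ choices of $C$ and $N^{2k}$ choices of the pairs.
\end{proof}

\begin{corollary}\label{cor:main}
For data of rate $\lambda$, w.h.p.\ $\kappa\le d_0=\lceil\lg(nN^2)/\lambda\rceil$. In that case:
\begin{enumerate}
\item[(a)] With boundedly many states, the best parent set of any variable within any set $U$ can be found exactly in time $n^{O(d_0)}N^{O(1)}$.
\item[(b)] For every $\xi>0$, limiting the in-degree to $\max\{d_0,\lceil\lg(\ESS nN/\xi)\rceil\}$ lowers the optimal BDeu score of the whole network by at most $\xi$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:free} and~\ref{thm:depth}. For (b), shrink each oversized parent set of an optimal DAG, at a loss of at most $\xi/n$ per node.
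\end{proof}

Part (a) answers the queries made by dynamic programming and ordering-based search~\cite{silander,teyssier}, while part (b) can be used with any solver. The rate is needed only to predict $\kappa$. The search computes $\kappa$ itself, so its answers are correct on every dataset. Repeating or deleting records creates no new free sets, and hence the bound on $\kappa$ also holds for bootstrap resamples.

\section{Exploiting Collisions between Records}\label{sec:below}

We now ask whether the lists $\LI_i$ themselves obey a logarithmic rule. By Theorem~\ref{thm:free}(b), only pure sets can violate it. A pure set pays about $\log2$ per cell, so we will beat it by merging two cells with the same label while keeping all cells pure.

Throughout this section, the records are binary, identically distributed and of rate $\lambda\in(0,1]$, and $n\le N^{2\lambda-\varepsilon}$ with $0<\varepsilon<2\lambda$. Choose $\mu\in(\lambda-\varepsilon/2,\lambda)$ and define $\gamma\in(0,1/2)$ by $(2\lambda-\varepsilon)/\mu=2-4\gamma$. Choose $\zeta\in(0,1/2)$ such that $\nu=\lambda-H(\zeta)>\mu$. Set
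\[
K=\max\Big\{\frac3{\nu-\mu},\frac{10}{\lambda\zeta}\Big\},\quad k=\lceil K\lg N\rceil,\quad t=\lceil(2-4\gamma)\lg N\rceil,\quad J=\Big\lceil\frac{4\lg N}{\lambda\zeta}\Big\rceil.
\]
Note that $n\le2^{\mu t}$ and $n\le2^{\lambda\zeta J/2}$. Given $S$ of size $k$, call two records \emph{close} if they differ on at most $\zeta k$ variables of $S$. Fix $\lfloor N^\gamma\rfloor$ disjoint \emph{groups} of $g=\lfloor N^{1-\gamma}\rfloor$ records each.

\begin{lemma}\label{lem:events}
The following hold w.h.p., where (a) and (b) concern all sets $S$ of size $k$.
\begin{enumerate}
\item[(a)] The graph of close pairs contains no forest with $t$ edges.
\item[(b)] There is no sequence of $J$ quadruples of records $(r_l,r_l',s_l,s_l')$ such that, for every $l$:
\begin{itemize}
\item[$-$] $s_l$ and $s_l'$ are not close;
\item[$-$] $r_l$ and $r_l'$ differ on every variable of $S$ on which $s_l$ and $s_l'$ differ;
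\item[$-$] $r_l$ occurs only once in the first $l$ quadruples.
\end{itemize}
\item[(c)] For every set $Y$ of at most $t$ variables, every group contains two records that agree on $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A Hamming ball of radius $\zeta k$ has at most $2^{H(\zeta)k}$ points. So, given one record, another is close to it with probability at most $2^{-\nu k}$. Revealing a forest from its roots, as in Theorem~\ref{thm:depth}, we bound the failure probability by
\[
n^kN^{2t}2^{-\nu kt}\le\big(N^22^{-(\nu-\mu)k}\big)^t\le N^{-t}.
\]

(b) Fix $S$ and a sequence of indices that meets the third condition. Condition on all records in the first $l$ quadruples except $r_l$. This decides the conditions on the earlier quadruples. As the data are binary, the conditions on the $l$th prescribe $r_l$ on more than $\zeta k$ variables. The failure probability is thus at most
\[
n^kN^{4J}2^{-\lambda\zeta kJ}\le\big(N^42^{-\lambda\zeta k/2}\big)^J\le N^{-J}.
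\]

(c) The probability that $g$ independent draws from one distribution on $2^t$ values are distinct is largest for the uniform distribution, by Maclaurin's inequality. It is therefore at most $\exp(-g(g-1)/2^{t+1})=\exp(-\Omega(N^{2\gamma}))$. There are only $\exp(O(\log^2N))$ choices of $Y$ and the group.
\end{proof}

\begin{lemma}\label{lem:merge}
Assume the conclusions of Lemma~\ref{lem:events}, with $N$ large. For every child $i$, every pure $S\subseteq\Vi$ of size $k$ has a subset $S'$ with $\bd{S'}\ge\mathrm{ub}_f(S)=-u(S)\log2$.
\end{lemma}
\begin{proof}
By (a), the graph of close pairs has more than $N-t$ components and fewer than $2t$ non-isolated records. In particular, $u(S)>N-t$.

We first find $W\subseteq S$ with $|W|<t$ such that close records that differ on $S$ also differ on $W$. Start with $W=\emptyset$. While some close pair violates the requirement, add a variable of $S$ that separates it. Each step increases the number of parts in the common refinement of the components and the cells of $W$. That number starts above $N-t$ and cannot exceed $N$, so there are fewer than $t$ steps.

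Next we proceed in rounds, each of which either succeeds or adds a quadruple to a sequence as in (b). Take a group that contains no non-isolated record and no record of an earlier quadruple. One exists, since $2t+4J<\lfloor N^\gamma\rfloor$. By (c), it contains records $r,r'$ that agree on $W\cup\{i\}$. Let
\[
S'=\{v\in S:r\text{ and }r'\text{ agree on }v\}\supseteq W.
\]
Since $r$ and $r'$ are not close, they lie in different cells of $S$, and so $u(S')\le u(S)-1$. The round succeeds if $S'$ is pure.

Otherwise, two records $s,s'$ with different labels agree on $S'$. They differ on $S$, because $S$ is pure, and they agree on $W$. Hence they are not close. Wherever they differ on $S$, so do $r$ and $r'$. Moreover $\{r,r'\}\ne\{s,s'\}$, as $r$ and $r'$ have the same label. After swapping $r$ and $r'$ if needed, $r\notin\{s,s'\}$, and we append $(r,r',s,s')$ to the sequence. By (b), one of the first $J$ rounds succeeds.

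For the resulting pure $S'$, Lemma~\ref{lem:binary}(a) gives $\bd{S'}\ge-\varphi(u(S'))$, where $\varphi(x)=x\log2+\frac12\ESS\lg(N/x)$. This function is convex, so its maximum on $[1,u(S)-1]$ is at an endpoint. As $u(S)>N-t$ and $t=O(\log N)$, both endpoint values are at most $u(S)\log2$ for large $N$.
\end{proof}

\begin{theorem}[Below the threshold]\label{thm:below}
For identically distributed binary records of rate $\lambda$ with $n\le N^{2\lambda-\varepsilon}$, w.h.p.\ every member of every $\LI_i$ has at most $\lceil K\lg N\rceil$ elements, where $K$ depends only on $\lambda$ and $\varepsilon$. In particular, some BDeu-optimal DAG has in-degree $O(\log N)$.
\end{theorem}
\begin{proof}
We have $k\ge\lg(nN^2)/\lambda$, so $\kappa\le k$ w.h.p.\ by Theorem~\ref{thm:depth}. Also $2^k\ge2\ESS N$ for large $N$. Let $|T|>k$. If $T$ is not pure, then $T\notin\LI_i$ by Theorem~\ref{thm:free}(b). If $T$ is pure, the same theorem gives a pure $S\subset T$ of size $k$. Lemma~\ref{lem:merge} and Theorem~\ref{thm:old} then give $S'\subseteq S$ with $\bd{S'}\ge\mathrm{ub}_f(S)\ge\bd{T}$, and again $T\notin\LI_i$.
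\end{proof}

The proof uses two properties of the data: that $\kappa\le k$, and that $\mathrm{ub}_f$ prunes every pure set of size $k$. Both can be checked on the sets of at most $k+1$ variables. So w.h.p.\ the exact lists can be computed, and certified to be complete, in time $n^{O(\log N)}$.

\section{Crossing the Threshold}\label{sec:above}

The argument above needs two records that agree on the protected set $W$. With more variables, the data can force $W$ to exceed $2\lg N$ elements, and such records no longer exist. We show that the rule then fails.

For a binary child, define the \emph{gain} $G(S)=\bd{S}+N\log2$. A cell $j$ of size $m$ contributes $G_j=h_j(\alpha_S)+m\log2$, which is zero for a singleton.

\begin{lemma}\label{lem:large}
Suppose that at most $\sqrt m$ labels in a cell of size $m$ are fixed, and the others are independent fair coins. Then $\E\,e^{G_j/16}=O(m^{-1/32})$.
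\end{lemma}
\begin{proof}
Let $Z=m_0-m_1$. Bounding relative entropy by the $\chi^2$ divergence gives $\ML_j+m\log2\le Z^2/m$. If $Z^2\le m^2/2$, then $m_0m_1\ge m^2/8$ and we apply Lemma~\ref{lem:binary}(b). Otherwise $Z^2/m\ge\frac12\log m$ and we apply $h_j\le\ML_j$. In both cases,
\[
G_j\le2Z^2/m-\tfrac12\log m+O(1).
\]
If $Z_0$ is the contribution of the random labels to $Z$, then $Z^2\le2Z_0^2+2m$. Hence $G_j/16\le Z_0^2/(4m)-\frac1{32}\log m+O(1)$. With $y$ an independent standard normal variable, $\E\,e^{Z_0^2/(4m)}=\E\,e^{yZ_0/\sqrt{2m}}\le\E\,e^{y^2/4}=\sqrt2$.
\end{proof}

\begin{theorem}[Above the threshold]\label{thm:above}
For all $\lambda\in(0,1]$ and $\varepsilon>0$ there is $c>0$ with the following property. Whenever $n\ge N^{2\lambda+\varepsilon}$, there is a distribution on $\{0,1\}^n$ whose samples have rate $\lambda$ and for which, w.h.p., $\LI_1$ has at least $2^{N^c}$ members, including one of size at least $N^c$. For $\lambda=1$, it is the uniform distribution.
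\end{theorem}
\begin{proof}
Let $\rho=2^{-\lambda}$. Choose $\eta>0$ and an integer $b\ge1$ with $\lambda(2+\eta)(1+1/b)\le2\lambda+\varepsilon/2$. Then choose $0<\zeta<2\rho(1-\rho)$ with $(2+\eta)(1-H(\zeta))>2$, and $0<c<\min\{\varepsilon/2,\ \zeta/(4b),\ 1/70\}$. Put $\sigma=\lceil(2+\eta)(\lg N)/b\rceil$, $t=b\sigma$ and $Q=L\sigma$, for a large integer constant $L$.

\emph{The distribution.} Draw $Q$ independent uniform words on variables $2,\dots,n$, each the \emph{centre} of a class. A record joins each class with probability $1/N$, and then equals the centre with each entry flipped independently with probability $1-\rho$. Such records are \emph{special}. With the remaining probability, a record is \emph{ordinary} and uniform. In all cases, the label (variable 1) is an independent fair coin. For fixed centres, this is a mixture of product distributions with all probabilities at most $\rho$, so it has rate $\lambda$. By averaging, it suffices to prove the claim with random centres.

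\emph{Choosing records.} Reveal the classes of all records and the labels of the special ones. The $2Q$ counts by class and label are within total variation distance $Q^2/N$ of independent Poisson variables of mean $1/2$. Call a class a \emph{star} if it consists of one \emph{hub} with label 0 and $b$ \emph{leaves} with label 1. Call it a \emph{twin} if it consists of two records with label 1. For large $L$, w.h.p.\ there are $M\le2Q$ special records, and we can \emph{select} $\sigma$ stars and one twin.

\emph{Choosing variables.} Reveal the flips of the $(b+1)\sigma+2$ selected records. A variable is \emph{neutral} if none of them is flipped there. It is \emph{critical} for a leaf if that leaf is the only one flipped. Each of these events has probability $\Omega(\rho^{(b+1)\sigma})=\Omega(N^{-2\lambda-\varepsilon/2})$, independently across variables. So w.h.p.\ we can fix a set $C$ with one critical variable for each of the $t$ leaves, and a set $A$ of $\lceil N^c\rceil$ neutral variables. The centres, the other flips and the ordinary records are still independent, with their original laws.

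W.h.p., any two records that are not in the same selected class differ on more than $\zeta t$ variables of $C$. Indeed, if they share no class, their difference is uniform, and the claim fails with probability at most $2^{-(1-H(\zeta))t}=o(N^{-2})$. The remaining $O(\log^2N)$ pairs lie in unselected classes and differ on each variable independently with probability $2\rho(1-\rho)>\zeta$. Each of them fails with probability $e^{-\Omega(t)}$.

Consequently, for every $A'\subseteq A$, the cells of $C\cup A'$ are the twin and singletons. Thus
\[
G(C\cup A')=\log\frac{2+\alpha}{1+\alpha}\in(0,\log2),\qquad\alpha=\alpha_{C\cup A'},
\]
which strictly increases with $|A'|$. We show that w.h.p.\ $G(R)<0$ for every $R\subseteq C\cup A$ that does not contain $C$. All $2^{|A|}$ sets $C\cup A'$ then belong to $\LI_1$, as required. Write $a=|R|$. There are at most $(2N^c)^a$ sets $R$ of size $a$.

\emph{Case 1: $1\le|C\setminus R|\le\zeta t$.} The cells of $R$ are the twin, singletons, and at least one mixed cell. Each mixed cell consists of a hub and those of its leaves whose critical variables are missing. By Lemma~\ref{lem:binary}(b), it contributes at most $\log\alpha_R+(b+1)\log2$. This is below $-\log2$ for large $N$, because $a\ge t/2$. Hence $G(R)<0$.

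\emph{Case 2: $|C\setminus R|>\zeta t$ and $a>\frac14\lg N$.} More than $\zeta\sigma$ stars have a leaf that agrees with its hub on $R$. Take $2w$ of them, where $w=\lfloor\zeta\sigma/2\rfloor$. Their hubs are independent and uniform on $R$. If they occupy fewer than $w$ cells, at least $w$ hubs repeat an earlier one, which has probability at most $2^{2w}(2w2^{-a})^w$.

Suppose they occupy at least $w$ cells, and condition on everything except the ordinary labels. Under $\Pr_R$, cells are independent, and two records in one cell get different labels with probability $\alpha_R/(2+2\alpha_R)\le\alpha_R$. Therefore
\[
\E\,e^{G(R)}=2^M\Pr\nolimits_R(\text{the special records get their observed labels})\le2^{2Q}\alpha_R^w.
\]
By Markov's inequality, and since $Q=O(w)$ and $w=O(\log N)$, for large $N$ we obtain
\[
\Pr(G(R)\ge0)\le(8w2^{-a})^w+2^{2Q}(\ESS2^{-a})^w\le2^{-aw/2}.
\]
The choice of $c$ gives $2N^c\le2^{w/4}$, so the sum over all $R$ in this case is $o(1)$.

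\emph{Case 3: $a\le\frac14\lg N$.} There are $\exp(O(\log^2N))$ such sets. By the Chernoff bound, w.h.p.\ each of the $2^a$ instantiations of each of them occurs at least $\sqrt N$ times. Condition on everything except the ordinary labels. As $M\le N^{1/4}$, Lemma~\ref{lem:large} gives $\E\,e^{G_j/16}\le N^{-1/65}$ for every cell when $N$ is large. The cells are independent and $2^a\ge a+1$, so $\Pr(G(R)\ge0)\le N^{-(a+1)/65}$. The sum over $R$ is $o(1)$, since $c<1/70$.
\end{proof}

For fair coin flips, the transition thus takes place at $n=N^{2+o(1)}$. When $n=\lceil N^{2\lambda+\varepsilon}\rceil$, any search that visits all of $\LI_1$ needs time $2^{n^{\Omega(1)}}$ on the data of Theorem~\ref{thm:above}, while free-set pruning needs $n^{O(\log n)}$. The large members of $\LI_1$ beat their subsets by exponentially small margins, as Theorem~\ref{thm:free}(b) requires. Tolerating a constant error removes them, but it does not reduce the depth below order $(\log N)/\lambda$.

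\begin{proposition}\label{prop:tight}
Let $\lambda\in(0,1]$ and take $n=\lfloor N^{1/70}\rfloor$ independent binary variables. Let the child be a fair coin, and let the others equal $0$ with probability $2^{-\lambda}$. For $N$ independent records, w.h.p.\ every $S$ with $|S|\le(\lg N)/(3\lambda)$ has $\bd{S}<\bd{\Vi}-1$.
\end{proposition}
\begin{proof}
W.h.p.\ $\Vi$ separates all records, so $G(\Vi)=0$. Let $|S|=a\le(\lg N)/(3\lambda)$. Each of the $a+1$ instantiations of $S$ with at most one 1 has probability $\Omega(N^{-1/3})$. So w.h.p.\ each occurs at least $\sqrt N$ times, for all such $S$. Condition on everything except the labels, and apply Lemma~\ref{lem:large} to these cells. For the other cells, $\E\,e^{G_j/16}\le(\E\,e^{G_j})^{1/16}=1$. Hence $\Pr(G(S)\ge-1)\le2N^{-(a+1)/65}$, and a union bound completes the proof.
\end{proof}

\section{Pruning in the Worst Case}\label{sec:worst}

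Finally, we drop all assumptions on the data. In \textsc{Hitting Set}, we are given a family $E$ of subsets of a set $X$, and we seek the least size $\tau$ of a subset of $X$ that meets them all. SETH states that for every $\varepsilon>0$ there is a $k$ for which $k$-SAT on $n$ variables has no $O((2-\varepsilon)^n)$ algorithm. Cygan et al.~\cite{cygan} proved that it implies the same statement for \textsc{Hitting Set} with $n=|X|$ and sets of size at most $k$.

Harviainen, Rychkova and Koivisto~\cite{harviainen} derived a SETH lower bound for BNSL with arbitrary local scores given as input. That leaves open whether the special form of BDeu permits faster algorithms. We must therefore obtain the scores from a small dataset, and control every ordering of the variables.

After taking forced elements, we may assume that $E$ is non-empty and that its sets have at least two elements. Let $z=|X|+|E|$ and $\ell=\lceil3\lg z\rceil+c_0$, where $c_0$ is a large constant depending on $\ESS$, and let $\Delta=2^{\ell-3}$. The variables are $X\cup W$, with $|W|=\ell+1$, and all are binary. We write a row as a subset of $X$ followed by a word on $W$. Fix a word $w^\circ$ of weight one. The rows are:
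\begin{enumerate}
\item $(\emptyset,w)$, for each of the $2^\ell$ words $w$ of even weight;
\item $(\{v\},w)$, for each $v\in X$ and each of the $\Delta$ words $w$ of even weight that begin with $111$;
\item $(e,w^\circ)$, for each $e\in E$.
\end{enumerate}
There are $D=2^\ell+\Delta|X|+|E|$ rows. We repeat each $D^2$ times, so $N=D^3=z^{O(1)}$. For $Y\subseteq X$,
\begin{equation}\label{eq:count}
2^\ell+\Delta|Y|\le u(Y\cup W)\le2^\ell+\Delta|Y|+|E|.
\end{equation}
Call a set of variables \emph{complete} if it contains $W$ and meets every $e\in E$.

\begin{lemma}\label{lem:complete}
(a) For a child $i\in W$, a set $S\subseteq\Vi$ is pure if and only if $S\cup\{i\}$ is complete.
(b) Let $i$ be any child and $S\subseteq P\subseteq\Vi$. Suppose that $P\cup\{i\}$ is complete, but $P$ and $S\cup\{i\}$ are not. Then some pure cell of $P$ lies inside a mixed cell of $S$.
\end{lemma}
\begin{proof}
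(a) Let $S\cup\{i\}$ be complete. If two rows agree on $W\setminus\{i\}$ and differ on $i$, one of them has a word of odd weight, so it is some $(e,w^\circ)$. The other word has weight at most two, so that row is of type 1. They differ on $S\cap e\neq\emptyset$, and hence $S$ is pure.

Conversely, suppose that $S$ misses some $i'\in W\setminus\{i\}$. Flipping bits $i$ and $i'$ in a row of type 1 then gives a row in the same cell with the other label. If instead $S$ is disjoint from some $e\in E$, compare $(e,w^\circ)$ with $(\emptyset,w)$, where $w$ is $w^\circ$ with bit $i$ flipped.

(b) For $i\in W$ this follows from (a). Let $i\in X$. Then $W\subseteq P$, some $e\in E$ is disjoint from $P$, and all such sets contain $i$. So the cell of $P$ containing $(e,w^\circ)$ is pure, with label 1. We find a row with label 0 in the same cell of $S$. If $S$ misses some $i'\in W$, take $(\emptyset,w)$, where $w$ is $w^\circ$ with bit $i'$ flipped. Otherwise some $e'\in E$ is disjoint from $S\cup\{i\}$, and we take $(e',w^\circ)$.
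\end{proof}

\begin{theorem}[Worst case]\label{thm:seth}
Assume SETH and fix $\varepsilon>0$. No algorithm finds a BDeu-optimal DAG for every binary dataset in time $(2-\varepsilon)^nN^{O(1)}$. The same holds for the optimal parent set of a single variable.
\end{theorem}
\begin{proof}
Let $\ML(i,S)$ be the sum of $\ML_j$ over the cells of $S$. Given a DAG $\mathcal G$ and a topological order, let $P_i$ be the set of predecessors of $i$, and put $\Lambda_i=\ML(i,P_i)-\bd{i,S_i}$. Maximum likelihood is monotone in the parent set, so Theorem~\ref{thm:old} gives
\[
\Lambda_i\ge\ML(i,P_i)-\ML(i,S_i)\ge0.
\]
By the chain rule, $\sum_i\Lambda_i=-N\log D-\mathrm{BDeu}(\mathcal G)$. We claim that the minimum $\Lambda$ of this sum over all DAGs satisfies
\begin{equation}\label{eq:gap}
(2^\ell+\Delta\tau)\log2\le\Lambda<(2^\ell+\Delta(\tau+1))\log2.
\end{equation}

For the lower bound, let $i$ be the first variable in the order for which $P_i\cup\{i\}$ is complete. Suppose that $S_i\cup\{i\}$ is complete too. Then $\alpha_{S_i}\le1/4$. By Lemma~\ref{lem:binary}(b), each pure cell falls short of its $\ML_j$ by at least $\log2$, and each mixed cell by at least $2\log2$. So $\Lambda_i\ge u(S_i\cup\{i\})\log2$, and~\eqref{eq:count} gives the bound.

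Suppose instead that $S_i\cup\{i\}$ is not complete. The difference $\ML(i,P_i)-\ML(i,S_i)$ is a sum over the cells of $P_i$. Each term is the size of the cell times the relative entropy of its label frequencies from those of the enclosing cell of $S_i$. The pure cell of Lemma~\ref{lem:complete}(b) has at least $D^2$ records, and its label has frequency at most $1-1/D$ in the enclosing cell. So $\Lambda_i\ge-D^2\log(1-1/D)\ge D\ge2^\ell+\Delta\tau$.

For the upper bound, order $X$ before $W$, and let $i^*$ be the last bit of $W$. Use the complete DAG on $X$, give each variable of $W\setminus\{i^*\}$ the parent set $X$, and give $i^*$ the parent set $Y\cup(W\setminus\{i^*\})$, where $Y$ is a minimum hitting set. Given the values on $X$, the bits of $W\setminus\{i^*\}$ are independent in the empirical distribution. So $\ML(i,S_i)=\ML(i,P_i)$ for all $i\ne i^*$. These nodes have at most $z+1$ cells each, and $\log N=O(\ell)$. By Lemma~\ref{lem:binary}(c), they contribute $O((z+\ell)^3)$ in total. The parent set of $i^*$ is pure, so Lemma~\ref{lem:binary}(a) and~\eqref{eq:count} give
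\[
\Lambda_{i^*}\le(2^\ell+\Delta\tau+|E|)\log2+O(\ell).
\]
The excess over $(2^\ell+\Delta\tau)\log2$ is $O((z+\ell)^3)$, which is less than $\Delta\log2$ for large $c_0$. This proves~\eqref{eq:gap}.

An optimal DAG therefore determines $\tau$ in polynomial time. For sets of bounded size, $N=|X|^{O(1)}$ and $n=|X|+O(\log|X|)$, so the first claim follows from~\cite{cygan}. For the second, note that in any order ending with $i^*$, the variable chosen in the lower bound is $i^*$, and $\Lambda_{i^*}=-\bd{i^*,S_{i^*}}$. Hence~\eqref{eq:gap} also holds with $-\max_S\bd{i^*,S}$ in place of $\Lambda$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Whether BDeu can be pruned as far as BIC depends on the randomness in the data. On arbitrary data, SETH rules out any improvement on the base of exhaustive search. On data of positive rate, free-set pruning reaches logarithmic depth and remains exact. For identically distributed binary records, the usual candidate lists obey a logarithmic rule up to $n=N^{2\lambda-\varepsilon}$, and the exponent $2\lambda$ is best possible.

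The positive results concern parent set identification, and structure optimisation still has to be solved afterwards. They are also asymptotic, and we have run no experiments. Free-set pruning uses counts that scoring already produces and can be run alongside the bounds of~\cite{correia}, so testing that combination is a natural next step. It also remains to find the best constant in Theorem~\ref{thm:below} and the threshold for variables with more than two states.

\end{document}
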